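# Exact Limits of Robust Identifiability in Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many corrupted samples and how many surplus columns sparse dictionary learning can tolerate. Suppose a dictionary with $m$ columns satisfies the spark condition and generates noisy $k$-sparse data, and an arbitrary dictionary with $m+d$ columns is fitted. The largest outlier fraction compatible with stable recovery of every column is, as a supremum, exactly $\frac12\binom{m-d-2}{k-1}/\binom mk$. One set of random codes approaches this limit for all such dictionaries at once, and no codes exceed it for any of them. We also give sharp bounds on the number of columns lost beyond the limit.

**Index Terms**

dictionary learning, sparse coding, identifiability, breakdown point, overparametrization, combinatorial matrix theory

## I. INTRODUCTION

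A learned dictionary can be interpreted only to the extent that the data determine it. Given $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^n$, dictionary learning seeks an approximate solution of

$$\min_{B,\mathbf b_i}\ \sum_{i=1}^N\|\mathbf y_i-B\mathbf b_i\|\quad\text{subject to }\|\mathbf b_i\|_0\le k,\tag{1}$$

in the hope of recovering the matrix $A\in\mathbb R^{n\times m}$ in a model

$$\mathbf y_i=A\mathbf a_i+\mathbf n_i,\qquad\|\mathbf a_i\|_0\le k.\tag{2}$$

The order and scale of the columns cannot be recovered. There are two further difficulties: some samples may not follow (2) at all, and $m$ is rarely known, so that $B$ is given $m'=m+d$ columns for some $d\ge0$. The following definitions allow for both. Throughout, $2\le k<m$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1.** A matrix $B$ and $k$-sparse vectors $\mathbf b_i$ form a *$(\rho,\varepsilon)$-coding* of $\mathbf y_1,\dots,\mathbf y_N$ if $\|\mathbf y_i-B\mathbf b_i\|\le\varepsilon$ for all but at most $\rho N$ indices $i$.

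**Definition 2.** The $k$-sparse codes $\mathbf a_1,\dots,\mathbf a_N$ *$(\rho,d,t)$-identify $A$ with constant $C$* if the following holds for all $0\le\varepsilon\le1/C$. Whenever $(A,\mathbf a_i)$ and $(B,\mathbf b_i)$, with $B\in\mathbb R^{n\times m'}$, are $(\rho,\varepsilon)$-codings of the same dataset, there are a permutation matrix $P$ and an invertible diagonal matrix $D$ such that

$$\|A_j-(BPD)_j\|\le C\varepsilon\tag{3}$$

for $j=1,\dots,m$, with fewer than $t$ exceptions. If this is required only at $\varepsilon=0$, we speak of identification *without noise*.

Thus $t=1$ means that every column is recovered. The outliers may be chosen with full knowledge of $A$ and the codes, and $B$ is restricted only in size.

**Problem 1.** For which $(\rho,d,t)$ is identification possible?

Noiseless uniqueness was studied by Georgiev, Theis and Cichocki [3], by Aharon, Elad and Bruckstein [4], and by Hillar and Sommer [5]. Garfinkle and Hillar [1, Thm. 1] treated the noisy case $(\rho,d,t)=(0,0,1)$ using $mk\binom mk$ codes. They allow $d>0$ if $B$ also satisfies the spark condition. Their later paper [2] drops that assumption and recovers $m-(r-1)d$ columns, where $r\ge2$ is the degree of a hypergraph of supports. That guarantee covers every column only when $d=0$. Neither paper treats outliers.

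We make the same assumption on $A$ as [1], namely the *spark condition* that $A$ is injective on $k$-sparse vectors. After rescaling $A$, this means that for some $\alpha\in(0,1]$,

$$\|A_j\|\le1\ \text{ for all }j,\qquad\|A\mathbf x\|\ge\alpha\|\mathbf x\|\ \text{ for all }2k\text{-sparse }\mathbf x.\tag{4}$$

We call such a matrix *admissible*, whatever its number of rows. A *random code* has a uniformly random support of size $k$, on which its entries are independent and uniform in $[0,1]$. Different codes are drawn independently. With the convention that $\binom ab=0$ for $a<b$, put

$$\mu_d:=\binom{m-d-2}{k-1}\Big/\binom mk.$$

**Theorem 1.** *Fix $\tau,\beta\in(0,1)$, and let $N_0$ and $C$ be as in (5) below.*

*(a) Let $d<m-k$, $\rho=(1-\tau)\mu_d/2$ and $N\ge N_0(\mu_d)$. With probability at least $1-\beta$, a set of $N$ random codes $(\rho,d,1)$-identifies every admissible matrix simultaneously, with constant $C(\mu_d)$.*

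*(b) Let $d\ge0$ and $2\lfloor\rho N\rfloor\ge\lfloor\mu_dN\rfloor$. Then no $N$ codes $(\rho,d,1)$-identify any admissible matrix, even without noise.*

**Remark 1 (the constants).** Let $R=\binom{m'}k/\binom mk$, and let $c$ be a sufficiently large absolute constant. For $0<\nu\le1$,

$$N_0(\nu)=\frac{c}{\tau^2\nu}\left(m'k^2\log^2\frac{em'}k\,\log\frac2{\tau\nu}+\log\frac1\beta\right),\qquad C(\nu)=\frac{250\,k^3m^2R}{\alpha\tau\nu}.\tag{5}$$

In part (a) we have $R\le1/\mu_d$, because $\binom{m+d}k\binom{m-d}k\le\binom mk^2$.

Theorem 1 has three main consequences.

1. In the setting $d=0$ of [1, Thm. 1], the breakdown point is exactly $\frac{k(m-k)}{2m(m-1)}$. For $k\le m/2$, any fixed proportion of it below one is tolerated with $N=O(km^2\log^3m)$ and $C=O(k^2m^3/\alpha)$.
2. Full recovery by an unrestricted $B$ can be guaranteed if and only if $m'\le2m-k-1$.
3. At least $1/\mu_d$ samples are needed even for clean data. So for every $d<m-k$, our sample size is optimal up to a factor polynomial in $m$.

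Table I also lists our results on partial recovery.

| Result | Columns recovered | Surplus $d$ | Outlier fraction | Noise |
|---|---|---|---|---|
| [1, Thm. 1] | all | $0$ | $0$ | yes |
| [2, Thm. 1] | $m-(r-1)d$ | $<m/(r-1)$ | $0$ | yes |
| Thm. 1 | all | $<m-k$ | $<\mu_d/2$ | yes |
| Cor. 1 | about $(1-2\rho)^{1/k}m$ | $o((m/k)^{3/2})$ | fixed $\rho<1/2$ | yes |
| Thm. 3(a) | $>m-t$ | $0$ | $<\omega(t,1)/2$, see (6) | no |
| Thm. 3(b) | $>m-t$ | $<t(m-k)-\binom t2$ | $0$ | no |

TABLE I. Guarantees for unrestricted $B$. The last four rows have matching converses, in the ranges stated with each result.

The closest work on outliers that we know of is by Gribonval, Jenatton and Bach [6]. Under coherence assumptions and a bound on outlier energy, they show that an $\ell_1$-penalized objective has a *local* minimum near $A$. Global uniqueness without outliers is known for complete dictionaries from polynomially many samples [7], [8], for an $\ell_1$ and volume criterion [9], and for sparse autoencoders under restricted isometry hypotheses [10], [11]. We know of no earlier determination of the thresholds above.

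We borrow several ideas. The plan of matching spans of $A$ to spans of $B$ and then intersecting them comes from [5], [1]. The breakdown point is the notion of [12], and the factor $1/2$ comes from the usual half-distance argument of coding theory. Our extremal dictionaries resemble the "feature absorption" observed in [13]. Uniform convergence was applied to dictionary learning in [14]. The main new ingredients are the extremal counts in Appendices A and B.

Section II derives Theorem 1 from a lemma in combinatorial matrix theory. Section III treats partial recovery, and Section IV is a discussion. The appendices contain the deferred proofs.

## II. ROBUST UNIQUENESS THEOREM

Write $[m]=\{1,\dots,m\}$, and let $\binom{[m]}k$ be its set of $k$-subsets, which we call *supports*. Let $\mathbb R^S$ be the space of vectors supported in $S$, and $A_S$ the corresponding submatrix of $A$. Let $\Pi_V$ be the orthogonal projection onto $V$. Given $A$ and $B$, set

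$$f(\mathbf x):=\min\{\|A\mathbf x-B\mathbf b\|:\mathbf b\text{ is }k\text{-sparse}\}.$$

We start with the example that explains the threshold. The probability that a random support meets a given $t$-set and avoids a given disjoint $h$-set is

$$\omega(t,h):=\left[\binom{m-h}k-\binom{m-h-t}k\right]\Big/\binom mk.\tag{6}$$

Note that $\mu_d=\omega(1,d+1)$.

**Lemma 1.** *Let $t\ge1$, $h\ge0$, $t+h\le m$ and $d\ge t(h-1)$. If $2\lfloor\rho N\rfloor\ge\lfloor\omega(t,h)N\rfloor$, then no $N$ codes $(\rho,d,t)$-identify any admissible $A$ without noise.*

*Proof.* Choose $S_i\in\binom{[m]}k$ with $\mathbf a_i\in\mathbb R^{S_i}$. For disjoint $L,H\subseteq[m]$ of sizes $t,h$, let $I$ be the set of $i$ for which $S_i$ meets $L$ and avoids $H$. By averaging, we may choose $L,H$ so that $|I|\le\lfloor\omega(t,h)N\rfloor$.

Let $B$ have the $m+t(h-1)$ columns

$$A_j\ \ (j\notin L),\qquad A_j+A_l\ \ (j\in L,\ l\in H),$$

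padded with zero columns. Any three columns of $A$ are independent, so no $A_j$ with $j\in L$ is a multiple of a column of $B$.

If $S$ avoids $L$ or meets $H$, then $k$ columns of $B$ span $\operatorname{Span}A_S$. So for $i\notin I$ there is a $k$-sparse $\mathbf b_i$ with $B\mathbf b_i=A\mathbf a_i$. Put $\mathbf b_i=0$ for $i\in I$.

Split $I$ into parts $I_1,I_2$, each of size at most $\rho N$. Set $\mathbf y_i=0$ on $I_1$ and $\mathbf y_i=A\mathbf a_i$ elsewhere. Both $(A,\mathbf a_i)$ and $(B,\mathbf b_i)$ are $(\rho,0)$-codings of this dataset. ∎

We must show that no other way of losing a column is cheaper, even approximately.

**Definition 3.** A support $S$ is *$\delta$-matched* if $\|(I-\Pi_V)A_S\|\le\delta$ for $V=\operatorname{Span}B_T$ and some $T\in\binom{[m']}k$. Let $\gamma(\delta)$ be the fraction of supports that are not $\delta$-matched.

**Lemma 2 (Main Lemma).** *Let $A$ be admissible, $B\in\mathbb R^{n\times m'}$ and $0<\delta\le\alpha/(5k)$. If $\gamma(\delta)<\mu_d$, then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with*

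$$\|A_j-(BPD)_j\|\le3k\delta/\alpha\quad\text{for all }j\in[m].\tag{7}$$

This is proved in Appendix A. Two more lemmas, proved in Appendix C, relate $\gamma(\delta)$ to the data. In both, $\mathbf a$ is a fresh random code.

**Lemma 3.** *For admissible $A$, arbitrary $B\in\mathbb R^{n\times m'}$, $0<\delta\le\alpha/2$ and $\eta\ge0$,*

$$\gamma(\delta)\le\Pr[f(\mathbf a)>\eta]+6k^2m^2R\,\eta/\delta.$$

**Lemma 4.** *Let $0<\nu\le1$ and $N\ge N_0(\nu)$. With probability at least $1-\beta$, random codes $\mathbf a_1,\dots,\mathbf a_N$ have the following property for all $n,A,B$ and $\eta\ge0$. If $f(\mathbf a_i)>\eta$ for at most $(1-\tau)\nu N$ indices, then $\Pr[f(\mathbf a)>2\eta]\le(1-\tau/2)\nu$.*

*Proof of Theorem 1.* Part (b) is Lemma 1 with $t=1$ and $h=\min(d,m-k)+1$.

For (a), put $\nu=\mu_d$ and $C=C(\nu)$, and fix codes with the property in Lemma 4. Consider two $(\rho,\varepsilon)$-codings as in Definition 2, first with $0<\varepsilon\le1/C$. The triangle inequality gives $f(\mathbf a_i)\le2\varepsilon$ for all but at most $2\rho N=(1-\tau)\nu N$ indices. Hence $\Pr[f(\mathbf a)>4\varepsilon]\le(1-\tau/2)\nu$. Take

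$$\delta=\frac{\alpha C\varepsilon}{5k}=\frac{50k^2m^2R\,\varepsilon}{\tau\nu}\le\frac{\alpha}{5k}.$$

Lemma 3 with $\eta=4\varepsilon$ gives

$$\gamma(\delta)\le(1-\tau/2)\nu+\tfrac{24}{50}\tau\nu<\nu.$$

Lemma 2 now gives (3), since $3k\delta/\alpha\le C\varepsilon$.

If $\varepsilon=0$, apply this conclusion along a sequence of positive tolerances tending to zero. Some $P$ occurs infinitely often. Each $A_j$ then lies in the span of $(BP)_j$, with a nonzero coefficient because $A_j\ne0$. ∎

**Remark 2 (recovering the codes).** The codes are recovered by the argument of [1], [2]. Let $d=0$ and $C\varepsilon\le\alpha/(2\sqrt{2k})$. By (3) and (4), $\|BPD\mathbf x\|\ge\frac\alpha2\|\mathbf x\|$ for $2k$-sparse $\mathbf x$. If both codings fit sample $i$, then $\|B\mathbf b_i-BPD\mathbf a_i\|\le(2+kC)\varepsilon$. Therefore

$$\|D^{-1}P^{-1}\mathbf b_i-\mathbf a_i\|\le2(2+kC)\varepsilon/\alpha.$$

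## III. PARTIAL RECOVERY IN DIFFERENT CODING DIMENSIONS

Beyond the threshold of Theorem 1, columns can be lost, and we now count them. Put $p=k/m$, and for $1\le t\le m$ define

$$\nu_{d,t}:=\max_{1\le s\le t}\left\{\omega(s,0)-\sqrt2\,p^{3/2}s\left(1+\frac dt\right)\right\}.$$

**Theorem 2.** *Let $d\ge0$, and suppose $\nu=\nu_{d,t}>0$. Let $\rho=(1-\tau)\nu/2$ and $N\ge N_0(\nu)$. With probability at least $1-\beta$, a set of $N$ random codes $(\rho,d,t)$-identifies every admissible matrix with constant $C(\nu)$.*

The proof is that of Theorem 1(a), with the next lemma in place of Lemma 2. In the limit $\varepsilon\to0$, take a subsequence on which the exceptional set is also constant.

**Lemma 5 (Main Lemma for partial recovery).** *In Lemma 2, assume instead that $\gamma(\delta)<\nu_{d,t}$. Then (7) holds with fewer than $t$ exceptions.*

The proof is in Appendix B. When $k/m$ is small, the resulting bound is sharp, including its leading constant.

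**Corollary 1.** *Fix $\rho\in(0,\frac12)$ and $\zeta,\beta\in(0,1)$. Let $m\to\infty$ with $p\to0$ and $d=o(p^{-3/2})$, and set*

$$t^*=m\left(1-(1-2\rho)^{1/k}\right).$$

*The following hold for large $m$. If $t\ge(1+\zeta)t^*$, then with probability at least $1-\beta$, a set of $O(m'k^2\log^2m')$ random codes $(\rho,d,t)$-identifies every admissible matrix, with constant $O(k^3m^2R/\alpha)$. If $1\le t\le(1-\zeta)t^*$, then no $N\ge m$ codes $(\rho,d,t)$-identify any admissible matrix.*

*Proof.* Let $\theta=t^*/m$, so that $(1-\theta)^k=1-2\rho$. Then $2\rho\le k\theta\le-\log(1-2\rho)$, so $t^*=\Theta(1/p)$. Also $\theta\le1-\sqrt{1-2\rho}$. By monotonicity in $t$, we may shrink $\zeta$ so that $(1+\zeta)\theta$ stays bounded away from $1$. We use the identity

$$1-\omega(t,0)=\prod_{i=0}^{k-1}\left(1-\frac t{m-i}\right).$$

For $t=\lceil(1+\zeta)t^*\rceil$, this product is at most

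$$(1-\theta)^k(1-\zeta\theta)^k\le(1-2\rho)e^{-2\rho\zeta}.$$

Since $p^{3/2}(t+d)\to0$, the quantity $\nu_{d,t}$ eventually exceeds $2\rho$ by a constant. Theorem 2 applies with $\tau$ bounded away from zero.

For $t=\lfloor(1-\zeta)t^*\rfloor$ and small $p$, the product is at least

$$\big(1-(1-\zeta/2)\theta\big)^k\ge(1-\theta)^k(1+\zeta\theta/2)^k\ge(1-2\rho)(1+\zeta\rho).$$

So $2\rho$ exceeds $\omega(t,0)$ by a constant. Lemma 1 with $h=0$ applies for all large $N$. ∎

Without noise, we can give exact finite thresholds for outliers alone and for surplus columns alone.

**Theorem 3.** *In the following statements, identification is without noise. The positive assertions hold with probability at least $1-\beta$, for all admissible matrices simultaneously. The negative assertions hold for each admissible matrix.*

*(a) Let $1\le t<m$ and $\nu=\omega(t,1)$. If $\rho=(1-\tau)\nu/2$, then $N\ge N_0(\nu)$ random codes $(\rho,0,t)$-identify $A$. If $2\lfloor\rho N\rfloor\ge\lfloor\nu N\rfloor$, then no $N$ codes do.*

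*(b) Let $1\le t\le m-k$ and $d_t=t(m-k)-\binom t2$. If $d<d_t$, then $N\ge N_0\big(1/\binom mk\big)$ random codes $(0,d,t)$-identify $A$. If $d\ge d_t$, $k\ge3$ and $t\le\binom{m-t}{k-2}$, then no codes do.*

The proof is in Appendix B. The bound in [2] allows at least one lost column for each surplus column. By part (b), on exact data each of the first few losses in fact costs about $m-k$ surplus columns.

## IV. DISCUSSION

The threshold $\mu_d/2$ does not depend on $n$ or on $A$. An orthonormal basis and a badly conditioned overcomplete dictionary tolerate exactly the same fraction of outliers. Conditioning enters only through $C$.

Theorem 1 also applies to the program (1) when only the mean noise level $\bar\varepsilon=\frac1N\sum_i\|\mathbf n_i\|$ is controlled. By Markov's inequality, the generating pair is a $(\rho,\bar\varepsilon/\rho)$-coding, and so is any feasible pair with no larger objective. If $\bar\varepsilon\le\rho/C$, every such pair recovers each column to within $C\bar\varepsilon/\rho$.

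Several questions remain open. Our codes are random rather than explicit, and we give no efficient algorithm. We do not claim that the polynomial factors in (5) are optimal, and $R$ can be exponential in $k$ when $d$ is comparable to $m$. Problem 1 is solved completely for $t=1$. For $t>1$, we prove sharpness only in the regimes of Corollary 1 and Theorem 3.

## APPENDIX A: COMBINATORIAL MATRIX THEORY

We prove Lemma 2 by reducing it to an extremal problem on set systems. Fix an admissible $A$ and $0<\delta\le\alpha/2$. For a subspace $V$, let $r_V(S)$ be the number of singular values of $(I-\Pi_V)A_S$ that exceed $\delta$.

**Lemma 6.** *If $\dim V\le k$, then $|S'\setminus S|\le r_V(S)+r_V(S')$ for all supports $S,S'$.*

*Proof.* The inequality $\|(I-\Pi_V)A\mathbf x\|\le\delta\|\mathbf x\|$ holds on a subspace $U\subseteq\mathbb R^S$ of dimension $k-r_V(S)$. It also holds on a subspace of $\mathbb R^{S'}$ of codimension $r_V(S')$, and hence on a subspace $U'\subseteq\mathbb R^{S'\setminus S}$ of dimension at least $|S'\setminus S|-r_V(S')$.

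The spaces $U$ and $U'$ are orthogonal, and their sum consists of $2k$-sparse vectors. Every nonzero $\mathbf x\in U\oplus U'$ therefore satisfies

$$\|(I-\Pi_V)A\mathbf x\|\le\sqrt2\,\delta\|\mathbf x\|<\|A\mathbf x\|.$$

Thus $\Pi_VA$ is injective on $U\oplus U'$, and $\dim U+\dim U'\le k$. ∎

Now let $\delta\le\alpha/(5k)$, and let $\mathcal G$ be the family of $\delta$-matched supports. For each $S\in\mathcal G$, choose a witness $\pi(S)\in\binom{[m']}k$. For nonempty $U\subseteq[m']$, define

$$E_U:=\bigcap\{S\in\mathcal G:U\subseteq\pi(S)\},$$

where the intersection of an empty family is $[m]$. Write $E_l$ for $E_{\{l\}}$.

**Lemma 7.**

*(i) The map $\pi$ is injective.*

*(ii) If $U\subseteq\pi(S)$ for some $S\in\mathcal G$, then $|E_U|\ge|U|$. In particular, every $E_l$ is nonempty.*

*(iii) If $E_l=\{j\}$, then $\|A_j-c_lB_l\|\le3k\delta/\alpha$ for some $c_l\ne0$.*

*Proof.* Part (i) is Lemma 6 with $r_V(S)=r_V(S')=0$.

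Let $S\in\mathcal G$ and $V=\operatorname{Span}B_{\pi(S)}$. Since $\delta<\alpha$, the map $\Pi_VA:\mathbb R^S\to V$ is injective, and hence bijective. In particular, the columns of $B_{\pi(S)}$ are independent. Write $\mathbf x^S(\mathbf v)$ for the preimage of $\mathbf v\in V$. Then

$$\|A\mathbf x^S(\mathbf v)-\mathbf v\|\le\delta\|\mathbf x^S(\mathbf v)\|.$$

Let $U\subseteq\pi(S)$, $\mathbf v\in\operatorname{Span}B_U$ and $\mathbf x=\mathbf x^S(\mathbf v)$. If also $U\subseteq\pi(S')$, then $\mathbf x'=\mathbf x^{S'}(\mathbf v)$ satisfies

$$\alpha\|\mathbf x-\mathbf x'\|\le\delta\|\mathbf x\|+\delta\|\mathbf x'\|\le2\delta\|\mathbf x\|+\delta\|\mathbf x-\mathbf x'\|.$$

As $\delta\le\alpha/10$, this gives $\|\mathbf x-\mathbf x'\|\le\kappa\|\mathbf x\|$, where $\kappa=20\delta/(9\alpha)\le4/(9k)$.

Each $i\notin E_U$ is omitted by some such $S'$, so $|x_i|\le\kappa\|\mathbf x\|$. Since $\mathbf x$ is $k$-sparse and $k\kappa^2<1/10$, the restriction of $\mathbf x$ to $E_U$ has norm at least $0.9\|\mathbf x\|$. The linear map $\mathbf v\mapsto\mathbf x|_{E_U}$ is therefore injective on a space of dimension $|U|$. This proves (ii).

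For (iii), take $\mathbf v=B_l\neq0$. Then $|x_j|\ge0.9\|\mathbf x\|>0$, and

$$\|B_l-x_jA_j\|\le\big(\delta+(k-1)\kappa\big)\|\mathbf x\|\le k\kappa\|\mathbf x\|.$$

Dividing by $|x_j|$ gives the claim. ∎

Call $j\in[m]$ *lost* if no $E_l$ equals $\{j\}$. Distinct indices that are not lost correspond to distinct columns $l$. By Lemma 7(iii), one pair $P,D$ therefore satisfies the inequality in (7) at every index that is not lost. So Lemma 2 follows from the next statement, which involves no matrices.

**Lemma 8.** *Let $m\ge1$ and $d\ge-1$. Let $(E_l)_{l\in\Lambda}$ be nonempty subsets of $[m]$, with $|\Lambda|\le m+d$. Let $\mathcal G\subseteq\binom{[m]}k$, and let $\pi:\mathcal G\to\binom\Lambda k$ be injective, with $E_l\subseteq S$ whenever $l\in\pi(S)$. If some index is lost, then at least $\binom{m-d-2}{k-1}$ supports lie outside $\mathcal G$.*

*Proof.* We use induction on $d$, for all $m$ at once. If $d=-1$, injectivity gives $|\mathcal G|\le\binom{m-1}k$, which leaves at least $\binom{m-1}{k-1}$ supports outside $\mathcal G$. Now let $d\ge0$. At least one of the following cases holds.

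*Case 1: exactly one index $j$ is lost.* For each $i\ne j$, set aside one $l$ with $E_l=\{i\}$. At most $d+1$ sets remain, and each contains an element other than $j$. Choose one such element from each, forming a set $H$ with $|H|\le d+1$.

A support that contains $j$ and avoids $H$ contains $E_l$ for only $k-1$ values of $l$, so it is not in $\mathcal G$. There are at least $\binom{m-d-2}{k-1}$ such supports.

*Case 2: at least two indices are lost, and some $i$ lies in $E_l$ for at least two values of $l$.* Delete $i$, every $l$ with $i\in E_l$, and every support containing $i$. The remaining system satisfies the hypotheses, with $m-1$ indices and at most $(m-1)+(d-1)$ sets. It still has a lost index. By induction, at least

$$\binom{(m-1)-(d-1)-2}{k-1}=\binom{m-d-2}{k-1}$$

supports avoiding $i$ lie outside $\mathcal G$.

*Case 3: the sets $E_l$ are pairwise disjoint.* Each $S\in\mathcal G$ then contains $k$ disjoint nonempty sets $E_l$, which must be its singletons. So none of the $\binom{m-1}{k-1}$ supports containing a given lost index belongs to $\mathcal G$. ∎

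## APPENDIX B: PARTIAL RECOVERY

*Proof of Lemma 5.* Keep the notation of Appendix A. Suppose that the set $L$ of lost indices has size $\ell\ge t$. We show that $\gamma(\delta)\ge\nu_{d,t}$.

For $i\notin L$, let $Q_i=\{l:E_l=\{i\}\}$ and $q_i=|Q_i|\ge1$. Let $W=\{l:|E_l|\ge2\}$. These sets partition $[m']$, so

$$|W|+\sum_{i\notin L}(q_i-1)=d+\ell.\tag{8}$$

For $S\in\mathcal G$, put $X_i(S)=|\pi(S)\cap Q_i|$, which vanishes unless $i\in S$. Since $|\pi(S)|=|S|$,

$$|S\cap L|=|\pi(S)\cap W|+\sum_{i\in S\setminus L}\big(X_i(S)-1\big).\tag{9}$$

A given $l\in W$ lies in $\pi(S)$ for at most $\binom{m-2}{k-2}\le p^2\binom mk$ supports $S$. By Lemma 7(ii), the same is true of any given pair of distinct columns. Exactly $p\binom mk$ supports contain $i$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}
\sum_{S\in\mathcal G}\big(X_i(S)-1\big)_+&\le\left[p\binom mk\sum_{S\in\mathcal G}X_i(S)\big(X_i(S)-1\big)\right]^{1/2}\\
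&\le p^{3/2}\binom mk\sqrt{q_i(q_i-1)}\ \le\ \sqrt2\,p^{3/2}\binom mk(q_i-1).
\end{aligned}$$

Summing (9) over $\mathcal G$ and using (8), we obtain

$$\sum_{S\in\mathcal G}|S\cap L|\le\sqrt2\,p^{3/2}(d+\ell)\binom mk.$$

For $s\le t$, let $L_0$ consist of the $s$ lost indices that lie in the fewest members of $\mathcal G$. At most $\sqrt2\,p^{3/2}s(1+d/\ell)\binom mk$ members of $\mathcal G$ meet $L_0$, while $\omega(s,0)\binom mk$ supports do. Since $\ell\ge t$, it follows that $\gamma(\delta)\ge\nu_{d,t}$. ∎

*Proof of Theorem 3.* Call $S$ *spanned* if $\operatorname{Span}A_S=\operatorname{Span}B_T$ for some $T\in\binom{[m']}k$. If $S$ is not spanned, then $\operatorname{Span}A_S$ meets each $\operatorname{Span}B_T$ in a proper subspace, so $f>0$ almost everywhere on $\mathbb R^S$.

For the positive assertions, apply Lemma 4 with $\eta=0$. It shows that the fraction of unspanned supports is less than $\nu$, where $\nu=\omega(t,1)$ in (a) and $\nu=1/\binom mk$ in (b).

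If a column of $B$ equals $A\mathbf x$ for a nonzero $k$-sparse $\mathbf x$, call $\mathbf x$ its *lift*. Lifts are unique by (4), so $S$ is spanned exactly when some lifts form a basis of $\mathbb R^S$. In this proof, $j$ is *lost* if no lift is a multiple of $\mathbf e_j$. We must show that fewer than $t$ indices are lost.

*(a)* Suppose that only $s\le m-t$ indices are not lost. List the lifts as $\mathbf x_1,\dots,\mathbf x_m$, padding with zero vectors, so that the first $s$ are multiples of distinct standard basis vectors. Let $\mathcal G_i$ be the family of supports $S$ for which $\mathbb R^S$ has a basis among $\mathbf x_1,\dots,\mathbf x_i$. Then $|\mathcal G_s|=\binom sk$. By counting dimensions, the union of the members of $\mathcal G_i$ has at most $i$ elements.

If $i>s$ and $\mathcal G_i\ne\mathcal G_{i-1}$, then $\mathbf x_i$ has at least two nonzero entries, and every new member contains their positions. Hence $|\mathcal G_i\setminus\mathcal G_{i-1}|\le\binom{i-2}{k-2}$. The number of unspanned supports is therefore at least

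$$\sum_{i=s+1}^m\left[\binom{i-1}{k-1}-\binom{i-2}{k-2}\right]=\binom{m-1}k-\binom{s-1}k\ge\omega(t,1)\binom mk.$$

This is a contradiction. The negative assertion is Lemma 1 with $h=1$.

*(b)* Here every support is spanned. Suppose, after relabeling, that $1,\dots,t$ are lost. For $j\le t$, let $g_j$ be the number of lifts whose first nonzero entry is in position $j$. Each of these lifts has a later nonzero entry; mark one such position for each.

If $g_j\le m-j-k+1$, then at least $k-1$ positions after $j$ are unmarked. Take $k-1$ of them together with $j$ to form a support $S$. Every lift in $\mathbb R^S$ vanishes at $j$, so $S$ is not spanned. Hence $g_j\ge m-k+2-j$.

Since $m-t\ge k$, the remaining lifts span $\mathbb R^{\{t+1,\dots,m\}}$. Thus

$$m+d\ge m-t+\sum_{j=1}^t(m-k+2-j)=m+d_t,$$

contrary to $d<d_t$.

For the negative assertion, let $K=[m]\setminus[t]$, and choose distinct $(k-2)$-subsets $F_1,\dots,F_t$ of $K$. Let $B$ consist of the images under $A$ of

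$$\mathbf e_i\ \ (i\in K),\qquad\mathbf e_j+\mathbf e_{j'}\ \ (j<j'\le t),\qquad\mathbf e_j+\mathbf e_i\ \ (j\le t,\ i\in K\setminus F_j),$$

padded with zero columns. There are $m-t+\binom t2+t(m-t-k+2)=m+d_t$ of these vectors, and $1,\dots,t$ are lost. Every support $S$ is nevertheless spanned:

- If $S\subseteq K$, this is immediate.
- If $S\cap[t]=\{j\}$, then $S\cap K$ has $k-1$ elements, one of which lies outside $F_j$.
- If $S\cap[t]=\{j,j'\}$, then $S\cap K$ has an element outside $F_j$ or outside $F_{j'}$. This yields one of $\mathbf e_j,\mathbf e_{j'}$, and their sum yields the other.
- If $|S\cap[t]|\ge3$, then the pairwise sums span $\mathbb R^{S\cap[t]}$.

So $B$ codes $A\mathbf x$ exactly for every $k$-sparse $\mathbf x$. ∎

## APPENDIX C: CALCULATING $C$ AND $N$

*Proof of Lemma 3.* We use Ball's theorem [15] that a central section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. So if $\mathbf x$ is uniform in $[0,1]^k$ and $W\in\mathbb R^{k\times r}$ has orthonormal columns, then $W^\top\mathbf x$ has density at most $2^{r/2}$.

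Let $z=3k^2m^2\eta/\delta$. We may assume $z\le1/2$, since otherwise the claim is trivial. Fix $T\in\binom{[m']}k$ and $V=\operatorname{Span}B_T$.

Suppose $r_V(S)=r\ge1$, and let $W$ hold the top $r$ right singular vectors of $(I-\Pi_V)A_S$. Then $\|(I-\Pi_V)A_S\mathbf x\|\ge\delta\|W^\top\mathbf x\|$, so

$$\Pr[\operatorname{dist}(A_S\mathbf x,V)\le\eta]\le2^{r/2}(2\eta/\delta)^r\le(3\eta/\delta)^r.$$

By Lemma 6, every support with $r_V(S)=r$ is obtained from any fixed such support by at most $2r$ exchanges of one element. There are therefore at most $(1+k(m-k))^{2r}\le(km)^{2r}$ of them. Hence

$$\sum_{S:\,r_V(S)\ge1}\Pr[\operatorname{dist}(A_S\mathbf x,V)\le\eta]\le\sum_{r\ge1}z^r\le2z.$$

An unmatched support has $r_V(S)\ge1$ for every $T$. Sum over the $\binom{m'}k$ choices of $T$ and divide by $\binom mk$. The probability that $\mathbf a$ has an unmatched support and satisfies $f(\mathbf a)\le\eta$ is then at most $2zR$, as required. ∎

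*Proof of Lemma 4.* We use three standard results.

1. **Subspace embedding** ([16, Lemma 5.1] for Gaussian matrices, with a union bound and rescaling). Given $K$ subspaces of $\mathbb R^n$ of dimension at most $2k$, there is a linear map $\Phi$ into $\mathbb R^{n_0}$, with $n_0=O(k+\log K)$, such that $\frac12\|\mathbf v\|\le\|\Phi\mathbf v\|\le\|\mathbf v\|$ on each subspace.

2. **VC dimension** [17, Thm. 2.2]. Suppose a class of sets has $w$ real parameters, and membership is given by a Boolean formula in $s$ polynomial equations or inequalities of degree at most $\Delta$. Then its VC dimension is at most $2w\log_2(8e\Delta s)$.

3. **Relative deviations** (Vapnik; Anthony and Shawe-Taylor; see [18, Sec. 3] for a full proof). Let a class have VC dimension at most $v\le2N$, and let $\hat\lambda$ be the empirical measure of $N$ independent draws from $\lambda$. With probability at least $1-4(2eN/v)^v e^{-\xi^2N/4}$, every set $F$ in the class satisfies $\lambda(F)-\hat\lambda(F)\le\xi\sqrt{\lambda(F)}$.

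Apply the first result to the subspaces $\operatorname{Span}A_S+\operatorname{Span}B_T$. We may fix $n_0=O(k\log(em'/k))$ independently of $n,A,B$. Let $\tilde f$ be defined like $f$, using $\tilde A=\Phi A$ and $\tilde B=\Phi B$. Then $f/2\le\tilde f\le f$ on $k$-sparse vectors.

Consider the class of all sets $\{\mathbf x:\tilde f(\mathbf x)>\eta\}$, as $\tilde A\in\mathbb R^{n_0\times m}$, $\tilde B\in\mathbb R^{n_0\times m'}$ and $\eta\ge0$ vary. Write $G$ for the Gram determinant, equal to $1$ on the empty family. A point $\mathbf x$ lies in the set exactly when, for every $T\subseteq[m']$ with $|T|\le k$,

$$G(\tilde B_T)=0\quad\text{or}\quad G(\tilde B_T,\tilde A\mathbf x)>\eta^2G(\tilde B_T).$$

This family is semialgebraic, so the usual measurability requirements hold. It has $n_0(m+m')+1$ parameters and at most $2(em'/k)^k$ predicates, each of degree at most $2k+4$. By the second result, its VC dimension is at most

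$$v=O\big(m'k^2\log^2(em'/k)\big).$$

Apply the third result with $\lambda$ the law of a random code and $\xi=\tau\sqrt\nu/2$. Put $u=\tau^2\nu/16$. Since $v\log(2eN/v)\le uN/2+v\log(4/u)$, the failure probability is at most $\beta$ once

$$N\ge\frac2u\left(v\log\frac4u+\log\frac4\beta\right).$$

This holds for $N\ge N_0(\nu)$.

On the resulting event, suppose that $f(\mathbf a_i)>\eta$ for at most $(1-\tau)\nu N$ indices. Then $F=\{\tilde f>\eta\}$ has $\hat\lambda(F)\le(1-\tau)\nu$. If $\lambda(F)>\nu$, we would have $\hat\lambda(F)\ge(1-\tau/2)\lambda(F)>(1-\tau)\nu$. So $\lambda(F)\le\nu$, and

$$\Pr[f(\mathbf a)>2\eta]\le\lambda(F)\le(1-\tau)\nu+\xi\sqrt\nu=(1-\tau/2)\nu.\qquad∎$$
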